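# On the complexity of cross and quadrilateral closures with few integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Günlük and Morán (2016) proved that the cross closure of a rational polyhedron, and the quadrilateral closure of the two-row continuous group relaxation, are polyhedra. We ask whether these closures are tractable when there are few integer variables. For rational continuous group relaxations, the answer changes between two and three rows. With two rows, one can separate and optimize over both closures in polynomial time. With three rows and six continuous variables, membership in the cross closure is coNP-hard. It is also coNP-hard for pure integer programs in dimension six, although the split closure and the integer hull, which enclose the cross closure, are both tractable in fixed dimension. Finally, membership in the split closure of a union of two rational polyhedra is coNP-hard in dimension six.

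## 1 Introduction

Once the closure of a family of cutting planes is known to be a polyhedron, it is natural to ask whether one can optimize over it. The split closure is a polyhedron by a theorem of Cook, Kannan and Schrijver [9], but Caprara and Letchford [8] showed that its separation problem is NP-hard. In fixed dimension the picture is better. Lenstra's algorithm [17] optimizes over the integer hull, and Bockmayr and Eisenbrand [7] computed the Gomory-Chvátal closure in polynomial time. Recently, Bhardwaj and Narayanan [6] gave a polynomial-time separation algorithm for the split closure.

The *cross cuts* of Dash, Dey and Günlük [10] use two split disjunctions at once. Dash, Günlük and Morán [11] proved that finitely many such pairs generate the cross closure, by first treating the split closure of a union of polyhedra. They deduced that the quadrilateral closure of Basu, Bonami, Cornuéjols and Margot [3] is a polyhedron. Their argument rests on the Gordan-Dickson Lemma and gives no complexity bounds.

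In this paper we study the complexity of these three closures. We show that the cross closure and the split closure of a union are intractable even in fixed dimension. For the two-row continuous group relaxation, we give polynomial-time algorithms for the quadrilateral closure and the cross closure.

### 1.1 Earlier results, our contribution, and proof techniques

All data are rational and encoded in binary. Let $P\subseteq\mathbb R^n\times\mathbb R^l$ be a polyhedron whose first $n\ge2$ variables are integer, and let $P^I$ be its mixed-integer hull. We identify a subset of $\mathbb R^n$ with its product with $\mathbb R^l$.

For $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$, the set $S(\pi,\pi_0)=\{x:\pi_0<\pi\cdot x<\pi_0+1\}$ is a *split set*. A *cross set* is a union of two split sets. It is *unimodular* if the two normal vectors are part of a basis of $\mathbb Z^n$. Intersecting $\operatorname{conv}(P\setminus C)$ over all split sets, cross sets, or unimodular cross sets $C$ gives the closures $\mathrm{SC}(P)$, $\mathrm{CC}(P)$ and $\mathrm{UC}(P)$, respectively. The same definitions apply to a union of polyhedra.

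We also use the two-dimensional *lattice closure* of [12]:

$$\mathrm{LC}(P)=\bigcap_{\pi^1,\pi^2\in\mathbb Z^n}\operatorname{conv}\big(P\cap\Gamma(\pi^1,\pi^2)\big),\qquad \Gamma(\pi^1,\pi^2)=\{x:\pi^1\cdot x\in\mathbb Z,\ \pi^2\cdot x\in\mathbb Z\}.$$

Then $P^I\subseteq \mathrm{LC}(P)\subseteq \mathrm{CC}(P)\subseteq \mathrm{UC}(P)$.

The *$n$-row continuous group relaxation* (see [1] for $n=2$) is given by

$$T=\{(x,s)\in\mathbb R^n\times\mathbb R^l_+ : x=f+Rs\},\qquad R=[r_1,\dots,r_l],\quad f\notin\mathbb Z^n .$$

For $n=2$, its quadrilateral closure equals $\mathrm{UC}(T)$ by [10, Theorem 3.1].

The closest earlier results are the following.

**Theorem 1** ([11]). *The closure of a rational polyhedron with respect to any family of cross sets is generated by a finite subfamily, and is a polyhedron.*

**Theorem 2** ([6, Theorem 1.6]). *If $n+l$ is fixed, one can separate over $\mathrm{SC}(P)$ in polynomial time for a rational polyhedron $P$.*

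**Theorem 3** (Basu, Hildebrand and Köppe [4]). *For $n=2$, the triangle closure of $T$ and the hull $T^I$ have polynomially many facets. The facets of $T^I$ can be listed in polynomial time.*

Our main result shows that Theorem 2 does not extend to cross cuts unless P = NP.

**Theorem 4.** *Given a three-row continuous group relaxation $T$ with six continuous variables and a point $z$, it is NP-hard to distinguish $z\notin\mathrm{UC}(T)$ from $z\in\mathrm{LC}(T)$. For each of $\mathrm{LC}(T)$, $\mathrm{CC}(T)$ and $\mathrm{UC}(T)$, membership is coNP-hard and linear optimization is NP-hard under Turing reductions.*

**Theorem 5.** *The conclusions of Theorem 4 also hold for translated simplicial cones in $\mathbb R^6$ with all variables integer.*

The next two results show that the number of rows in Theorem 4 cannot be reduced, unless P = NP. In both, the number of continuous variables is arbitrary.

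**Theorem 6.** *Let $P$ be a rational polyhedron with two integer variables. If $P^I$ is defined by $k$ inequalities, then at most $3k$ unimodular cross sets generate $\mathrm{UC}(P)$. One can separate and optimize over $\mathrm{UC}(P)$ in polynomial time. In particular, this applies to the quadrilateral closure.*

**Theorem 7.** *One can separate and optimize over the cross closure of a rational two-row continuous group relaxation in polynomial time.*

Theorem 2 also fails to extend to the unions studied in [11], again unless P = NP.

**Theorem 8.** *For rational polyhedra $P_1,P_2\subseteq\mathbb R^6$ with all variables integer, membership in $\mathrm{SC}(P_1\cup P_2)$ is coNP-hard.*

For the hardness results, we construct a continuous family of valid inequalities that are all tight at one point. One of them comes from a permitted disjunction exactly when an arc of a parabola contains a lattice point. Deciding this is NP-complete by a theorem of Manders and Adleman [18]. In [6], a perturbed family of split cuts through one point, also governed by a parabola, is used to produce exponentially many facets.

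The algorithms rest on a connectedness argument. The valid inequalities violated by a given point form a convex set, so one can move continuously between any two of them. We show that a path leading from an inequality that is not a unimodular cross cut to one that is must pass through a cut from one of three explicit cross sets.

We do not settle pure integer dimensions below six, or the complexity of $\mathrm{CC}(P)$ for a general polyhedron with two integer variables.

## 2 Preliminaries

We write $e_j$ for the $j$th unit vector. Constants in $O(\cdot)$ are absolute.

For a cross set $C$ and $\Gamma=\Gamma(\pi^1,\pi^2)$, the sets $\operatorname{conv}(P\setminus C)$ and $\operatorname{conv}(P\cap\Gamma)$ are polyhedra. When nonempty, they have the same recession cone as $P$; see [11, Lemma 12] and [19]. We identify a point of $T$ with its vector $s$. Thus $s^*\ge0$ lies outside such a hull of $T$ if and only if it violates an inequality $\psi\cdot s\ge1$, with $\psi\ge 0$, that is valid for the hull.

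We use three standard algorithmic facts.

- The polyhedron $\operatorname{conv}(P\setminus C)$ is defined by inequalities of polynomial size, and one can separate over it by linear programming [2].
- For fixed $n$, the hull $P^I$ is defined by inequalities of polynomial size, and one can separate over it in polynomial time [15, 17].
- For polyhedra defined by inequalities of polynomial size, polynomial-time separation implies polynomial-time optimization [15].

Our reductions start from the following result.

**Lemma 1** ([18]). *Given positive integers $a,b,c$, it is NP-complete to decide whether some integer $m$ satisfies*

$$1\le m\le c,\qquad m^2\equiv a \pmod b. \tag{1}$$

Replacing $c$ by $\min\{b,c\}$, we assume that $c\le b$.

## 3 Split Closure of a Union of Two Polyhedra

We begin with the simpler of our two constructions.

**Theorem 8.** *For rational polyhedra $P_1,P_2\subseteq\mathbb R^6$ with all variables integer, membership in $\mathrm{SC}(P_1\cup P_2)$ is coNP-hard.*

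*Proof.* Let $(u_k,w_k)$, $k=1,2,3$, be the points $(1,1)$, $(c,1)$, $(c,c^2)$. Let $M=8c^2$ and

$$g_k(x)=x_1+u_kx_2+\frac{w_k-a}{b}x_3,\qquad g'_k(x)=u_kx_1+w_kx_2 .$$

In the variables $(x,y)\in\mathbb R^3\times\mathbb R^3$, define

$$\begin{aligned}P_1&=\{y_k\le M\min\{g_k(x),\,1-g_k(x)\},\ k=1,2,3\},\\ P_2&=\{x_3=0,\ \ y_k\le M\min\{g'_k(x),\,u_k-g'_k(x)\},\ k=1,2,3\}.\end{aligned}$$

Let $z=(e_1/2,(1,1,1))$. We show that $z\notin\mathrm{SC}(P_1\cup P_2)$ if and only if (1) is solvable.

Suppose $m$ solves (1). Write $(m,m^2)=\sum_k\theta_k(u_k,w_k)$ as a convex combination, and let $\pi=(1,m,(m^2-a)/b)\in\mathbb Z^3$. Then $\sum_k\theta_kg_k(x)=\pi\cdot x$, and $\sum_k\theta_kg'_k(x)=m\,\pi\cdot x$ when $x_3=0$. Hence $\theta\cdot y\le0$ at every point of $P_1\cup P_2$ outside the split set $0<\pi\cdot x<1$. This cut is violated by $z$.

Now suppose (1) has no solution. Let $S$ be a split set with normal $(\pi,\sigma)$, and let $H=\operatorname{conv}((P_1\cup P_2)\setminus S)$. We show that $z\in H$. Since $z\in P_1$, we may assume that $z\in S$. If some $\sigma_k\neq0$, then both points $z\pm(0,e_k)$ lie in $P_1\setminus S$ and we are done. So let $\sigma=0$. Then $\pi_1\ne0$, and we may assume that $\pi_1>0$.

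The set $H$ is closed under decreasing $y$, and both polyhedra are invariant under $x\mapsto e_1-x$. Therefore

$$(\xi,y)\in P_1\cup P_2\ \text{ and }\ \pi\cdot\xi\in\mathbb Z\quad\Longrightarrow\quad (e_1/2,y)\in H. \tag{2}$$

If $\pi_1\ge2$, apply (2) in $P_1$ with $\xi=(\lfloor\pi_1/2\rfloor/\pi_1)e_1$ and $y_k=M/3$. It remains to treat $\pi=(1,u,v)$. Put $w=a+bv$. On the plane $\pi\cdot\xi=0$, the coordinates $\xi_2,\xi_3$ are free and

$$g_k(\xi)=(u_k-u)\xi_2+(w_k-w)\xi_3/b .$$

*Case 1: $u\notin[1,c]$.* The numbers $u_k-u$ have the same sign, and their ratios are at most $c$. Taking $\xi_3=0$ and a suitable $\xi_2$ gives $1/(2c)\le g_k(\xi)\le1/2$ for all $k$. Then (2) gives $z\in H$.

*Case 2: $u\in[1,c]$.* Then $\delta=w-u^2$ is a nonzero integer. Let $\tau=\operatorname{sign}(\delta)/(2|\delta|+2c^2)$. In the plane $\pi\cdot\xi=0$, take $\xi'=\tau(-u,1,0)$ and the point $\xi$ with $(\xi_2,\xi_3)=\tau(u,-b)$. Then

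$$g'_k(\xi')=\tau(w_k-uu_k),\qquad g_k(\xi)=\tau\delta-g'_k(\xi').$$

As $|w_k-uu_k|\le c^2$, both values are at most $1/2$. So (2) applies in $P_1$ with $y_k=Mg_k(\xi)$, and in $P_2$ with $y_k=Mg'_k(\xi')$. The midpoint of the two resulting points of $H$ has $y_k=M\tau\delta/2\ge M/(4+4c^2)\ge1$ for all $k$. Thus $z\in H$. ∎

## 4 Cross Closure of the Three-row Continuous Group Set

In this section we prove Theorem 4.

### 4.1 The construction

Let $\kappa=1/b$ and $\kappa'=c/b$, so that $0<\kappa\le\kappa'\le1$. Define

$$[\rho_1,\dots,\rho_6]=\begin{bmatrix}2&-2&-\kappa&-\kappa'&0&0\\ 1&1&-\frac12&-\frac12&1&-1\\ 1&1&-1&-1&-1&0\end{bmatrix}$$

and the invertible linear map

$$L(p,q,h)=\Big(\frac{q+p}{2}-\frac{ah}{8b^2},\ \ \frac{q-p}{2}-\frac{ah}{8b^2},\ \ \frac{h}{8b}\Big).$$

Let $T$ be given by $f=(\frac12,\frac12,0)$ and $r_j=L\rho_j$. Consider the points

$$s^1=\frac{e_1+e_3+\frac12e_6}{2-\kappa},\quad s^2=\frac{e_2+e_4+\frac12e_6}{2+\kappa'},\quad s^3=\frac{e_1+e_2+2e_5}{4},\quad s^4=e_6 .$$

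Their nonzero entries are at least $1/6$. They satisfy $\sum_j s^i_j\rho_j=(d^i,0)$, where $d^1,\dots,d^4$ are $(1,0)$, $(-1,0)$, $(0,1)$, $(0,-1)$. The corresponding vectors $x$ are $(1,0,0)$, $(0,1,0)$, $(1,1,0)$, $(0,0,0)$. Hence

$$\bar s=\tfrac14(s^1+s^2+s^3+s^4)$$

lies in $T^I$, has all entries at least $1/24$, and satisfies $R\bar s=0$.

For $(u,v)\in\mathbb Z^2$, put $X_1=x_1-ux_3$ and $X_2=x_2-vx_3$, and let

$$\Gamma_{u,v}=\{x:X_1,X_2\in\mathbb Z\},\qquad \alpha=\frac{u-v}{8b},\qquad \beta=\frac{u+v}{8b}+\frac{a}{4b^2}.$$

On $T$ we have

$$(X_1-X_2,\ X_1+X_2-1)=\sum_j s_j\bar\rho_j, \tag{3}$$

where $\bar\rho_j$ is the image of $\rho_j$ under $(p,q,h)\mapsto(p-\alpha h,\,q-\beta h)$. Explicitly,

$$[\bar\rho_1,\dots,\bar\rho_6]=\begin{bmatrix}2-\alpha&-2-\alpha&\alpha-\kappa&\alpha-\kappa'&\alpha&0\\ 1-\beta&1-\beta&\beta-\frac12&\beta-\frac12&1+\beta&-1\end{bmatrix}.$$

We call $(u,v)$ *admissible* if $4\beta=\alpha^2$ and $\kappa\le\alpha\le\kappa'$.

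**Lemma 2.** *The solutions of (1) are exactly the numbers $m=b\alpha$ with $(u,v)$ admissible.*

*Proof.* We have

$$64b^2(4\beta-\alpha^2)=32b(u+v)+64a-(u-v)^2. \tag{4}$$

If this vanishes, then $32$ divides $(u-v)^2$. So $u-v=8m$ for an integer $m=b\alpha$, the sum $u+v$ is even, and $m^2=a+b(u+v)/2$. Conversely, if $m^2=a+bk$, take $(u,v)=(k+4m,k-4m)$. The bounds on $\alpha$ are equivalent to $1\le m\le c$. ∎

### 4.2 Cuts that are nearly tight at $\bar s$

We first show that every admissible pair gives a cut through $\bar s$.

**Lemma 3.** *If $(u,v)$ is admissible, then $T$ has a unimodular cross cut $\psi\cdot s\ge1$ with $\psi\ge0$, $\psi\cdot\bar s=1$ and*

$$(\psi_1,\psi_2)=\big((1-\alpha/2)^2,\ (1+\alpha/2)^2\big). \tag{5}$$

*Proof.* Let $n^1=(1,-1)$, $n^2=(-1,-1)$ and $n^3=(-\alpha/2,1)$, and put $\psi_j=\max_i n^i\cdot\bar\rho_j$. Since $0\in\operatorname{conv}\{n^1,n^2,n^3\}$, we have $\psi\ge0$.

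If $s\ge0$ and $\psi\cdot s<1$, then the vector (3) has inner product less than $1$ with each $n^i$. These three inequalities read

$$X_2>0,\qquad X_1>0,\qquad (1-\alpha/2)X_1+(1+\alpha/2)X_2<2 .$$

They imply that $0<X_1<1$ or $0<X_2<1$. So $\psi\cdot s\ge1$ is a unimodular cross cut.

Using $0<\kappa\le\alpha\le\kappa'\le1$ and $\beta=\alpha^2/4$, we see that the maximum defining $\psi_j$ is attained as follows.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| attained by | $n^1,n^3$ | $n^2,n^3$ | $n^1$ | $n^2$ | $n^3$ | $n^1,n^2$ |

This gives (5). For $i\le3$, the vector $n^i$ attains the maximum on the whole support of $s^i$, so $\psi\cdot s^i=n^i\cdot d^i=1$. Finally, $\psi\cdot s^4=\psi_6=1$. ∎

The converse holds even for lattice cuts that are only nearly tight.

**Lemma 4.** *There is a rational absolute constant $\epsilon_0\in(0,1)$ with the following property. Let $0<\epsilon\le\epsilon_0/b^2$ and $\Gamma=\Gamma(\pi^1,\pi^2)$. Suppose that $\psi\ge0$, that $\psi\cdot s\ge1$ is valid for $T\cap\Gamma$, and that $\psi\cdot\bar s<1+\epsilon$. Then $\Gamma=\Gamma_{u,v}$ for an admissible pair $(u,v)$. If moreover $\psi\cdot\bar s=1$, then (5) holds.*

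*Proof.* Each $s^i$ lies in $T\cap\Gamma$. Hence $1\le\psi\cdot s^i\le1+4\epsilon$ for all $i$, and $\psi=O(1)$.

*Step 1: $\Gamma$ has the form $\Gamma_{u,v}$.* Suppose that the vectors formed by the first two coordinates of $\pi^1$ and $\pi^2$ are not a basis of $\mathbb Z^2$. Then $\Gamma\cap\{x_3=0\}$ is a group that strictly contains $\mathbb Z^2$. Every non-integer real number has an integer multiple with fractional part in $[\frac13,\frac23]$. So this group meets the box $[\frac13,\frac23]\times[\frac1{30},\frac{31}{30}]$ or its mirror image in the diagonal.

Both boxes lie in the interior of

$$D=\operatorname{conv}\{(0,0),\ (\tfrac65,0),\ (1,1),\ (0,\tfrac65)\}.$$

They therefore lie in $f+\eta(D-f)$ for an absolute constant $\eta<1$. The vertices of $D$ are the images of the nonnegative vectors $s^4$, $\frac65s^1-\frac15s^4$, $s^3$ and $\frac65s^2-\frac15s^4$. At each of these, $\psi\cdot s\le1+5\epsilon$. Hence $T\cap\Gamma$ has a point with $\psi\cdot s\le\eta(1+5\epsilon)$, which is impossible if $\epsilon_0$ is small.

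So the two vectors form a basis. Unimodular row operations then turn $\pi^1,\pi^2$ into $(1,0,-u),(0,1,-v)$ for some integers $u,v$.

*Step 2: $(u,v)$ is admissible.* For $i\le3$, consider the linear program

$$\min\Big\{\psi\cdot s:\ \sum_j s_j\bar\rho_j=d^i,\ s\ge0\Big\}.$$

By (3), its feasible points lie in $\Gamma$, and $s^i$ is one of them. So its value is in $[1,1+4\epsilon]$. Let $n^i$ be an optimal dual solution. Then $n^i\cdot\bar\rho_j\le\psi_j$ for all $j$, and $\sum_j s^i_j(\psi_j-n^i\cdot\bar\rho_j)\le4\epsilon$. Therefore

$$n^i\cdot d^i=1+O(\epsilon),\qquad n^i\cdot\bar\rho_j=\psi_j+O(\epsilon)\ \text{ whenever } s^i_j>0. \tag{6}$$

Since $\psi_6=1+O(\epsilon)$, it follows that for some real $t$,

$$n^1=(1,-1)+O(\epsilon),\qquad n^2=(-1,-1)+O(\epsilon),\qquad n^3=(t,\,1+O(\epsilon)).$$

By (6), $n^1\cdot\bar\rho_1$ and $n^2\cdot\bar\rho_2$ are $O(1)$. Hence so are $n^1\cdot(\alpha,\beta)$ and $n^2\cdot(\alpha,\beta)$, and thus $\alpha,\beta=O(1)$. Now (6) gives

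$$\begin{aligned}\psi_1&=1-\alpha+\beta+O(\epsilon)=t(2-\alpha)+1-\beta+O(\epsilon),\\ \psi_2&=1+\alpha+\beta+O(\epsilon)=-t(2+\alpha)+1-\beta+O(\epsilon).\end{aligned}\tag{7}$$

Subtracting the two lines gives $t=-\alpha/2+O(\epsilon)$. Adding them then gives $4\beta-\alpha^2=O(\epsilon)$.

Next, $n^2\cdot\bar\rho_3\le\psi_3=n^1\cdot\bar\rho_3+O(\epsilon)$ gives $\alpha\ge\kappa-O(\epsilon)$. Likewise, $n^1\cdot\bar\rho_4\le\psi_4=n^2\cdot\bar\rho_4+O(\epsilon)$ gives $\alpha\le\kappa'+O(\epsilon)$.

The number (4) is an integer, and so are $8b\alpha$, $8b\kappa$ and $8b\kappa'$. Thus $(u,v)$ is admissible if $\epsilon_0$ is small enough. If $\psi\cdot\bar s=1$, we may let $\epsilon\to0$ in (7) to obtain (5). ∎

We can now prove the main result.

**Theorem 4.** *Given a three-row continuous group relaxation $T$ with six continuous variables and a point $z$, it is NP-hard to distinguish $z\notin\mathrm{UC}(T)$ from $z\in\mathrm{LC}(T)$. For each of $\mathrm{LC}(T)$, $\mathrm{CC}(T)$ and $\mathrm{UC}(T)$, membership is coNP-hard and linear optimization is NP-hard under Turing reductions.*

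*Proof.* Let $\epsilon=\epsilon_0/b^2$ and $z=\bar s/(1+\epsilon)$. The pair $(T,z)$ can be computed in polynomial time from $(a,b,c)$. If (1) is solvable, then $z$ violates the cut of Lemma 3, so $z\notin\mathrm{UC}(T)$. If $z\notin\mathrm{LC}(T)$, then some $\psi$ satisfies the hypotheses of Lemma 4, so (1) is solvable by Lemma 2. This proves the claims about membership.

Let $Z$ be one of the three closures, and consider the bounded convex set

$$Y=\{\psi\ge0:\ \psi\cdot z<1,\ \ \psi\cdot s\ge1\text{ for all }s\in Z\}.$$

If (1) is unsolvable, then $Y$ is empty. Otherwise $Y$ contains the cube $\psi+[0,\epsilon/(2\|\bar s\|_1)]^6$, with $\psi$ as in Lemma 3. Linear optimization over $Z$ solves the separation problem for $Y$. The ellipsoid method [15] therefore distinguishes the two cases with polynomially many calls. ∎

The same construction shows that the subfamily in Theorem 1 can be exponentially large.

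**Corollary 5.** *For every $k\ge1$ there is a three-row continuous group relaxation of encoding length $O(k)$ whose cross closure cannot be generated by fewer than $2^k$ cross sets.*

*Proof.* For $a=b=c=4^k$, the system (1) has $2^k$ solutions. Fix a finite generating family. Each cut of Lemma 3 is tight at $\bar s>0$. By LP duality, it is a convex combination of cuts $\psi\cdot s\ge1$ from the family that are tight at $\bar s$. By Lemma 4, each of these satisfies (5) with a value of $\alpha$ determined by its cross set. The points (5) lie on a parabola, so all $2^k$ values of $\alpha$ must occur in the family. ∎

## 5 Pure Integer Sets

We next replace the continuous variables by finely scaled integer variables.

**Theorem 5.** *The conclusions of Theorem 4 also hold for translated simplicial cones in $\mathbb R^6$ with all variables integer.*

*Proof.* Keep the notation of Section 4, and let $N$ be a positive integer. Since $r_1,r_2,r_6$ are linearly independent, the map

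$$s\mapsto(x,y)=(f+Rs,\ Ns_3,\ Ns_4,\ Ns_5)$$

is an affine bijection of $\mathbb R^6$. Let $P$ be the image of $\mathbb R^6_+$. We continue to name points by $s$, and put $z'=\bar s/(1+\epsilon/2)$. If (1) is solvable, the cut of Lemma 3 shows that $z'\notin\mathrm{UC}(P)$.

Suppose (1) is unsolvable, and let $\Gamma'=\Gamma(\pi^1,\pi^2)$ with $\pi^1,\pi^2\in\mathbb Z^6$. After unimodular row operations, the nonzero $y$-parts of $\pi^1,\pi^2$ are linearly independent. The projection $\Gamma$ of $\Gamma'$ onto $x$ is then defined by those $\pi^i$ whose $y$-part is zero. So $\Gamma$ is of the form used in Section 4, with zero vectors allowed. Each fibre of $\Gamma'$ over $\Gamma$ is nonempty and invariant under $\mathbb Z^3$.

Changing each entry of $y$ by at most $1$, with $x$ fixed, changes $s$ by $O(1/N)$, because $R$ has the same kernel as $[\rho_1,\dots,\rho_6]$. This change is bounded entrywise by $\gamma\bar s$ for some $\gamma=O(1/N)$. Given $s\in T\cap\Gamma$, the point $s+\gamma\bar s$ has the same $x$. Adjusting its $y$ gives a point $s'\in P\cap\Gamma'$ with $s\le s'\le s+2\gamma\bar s$.

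By the proof of Theorem 4, $z\in\operatorname{conv}(T\cap\Gamma)$. Hence $\operatorname{conv}(P\cap\Gamma')$ contains a point that is entrywise at most $z+2\gamma\bar s$. For a suitable $N=O(1/\epsilon)$, this is at most $z'$. The hull has recession cone $\mathbb R^6_+$ in the coordinates $s$, so it contains $z'$. Thus $z'\in\mathrm{LC}(P)$. The argument for optimization is as before, with $\epsilon/2$ in place of $\epsilon$. ∎

## 6 Closures with Two Integer Variables

From now on $n=2$. We call an affine function $\varphi$ *valid* if $\varphi\le0$ on $P^I$, and define

$$K(\varphi)=\{x\in\mathbb R^2:\ (x,y)\in P\text{ and }\varphi(x,y)>0\text{ for some }y\}.$$

For valid $\varphi$, this set is convex and contains no integer point. The inequality $\varphi\le0$ is a cut from a cross set $C$ exactly when $K(\varphi)\subseteq C$.

### 6.1 Convex sets that no unimodular cross set contains

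A *frame* is the triple $(\lambda_1,\lambda_2,\lambda_3)$ of barycentric coordinates of a lattice triangle $v^1v^2v^3$ of area $1/2$. Indices are taken modulo 3. After a unimodular transformation, the frame is $(x_1,\,x_2,\,1-x_1-x_2)$. It defines split sets and open segments

$$S_i=\{0<\lambda_i<1\},\qquad I_i=\{\lambda_i=1,\ 0<\lambda_{i-1}<1\}.$$

The three sets $S_i\cup S_{i+1}$ are unimodular cross sets, which we call the *cross sets of the frame*.

**Definition 6.** *A pinwheel for a frame is a convex set that contains no integer point and meets $I_1$, $I_2$ and $I_3$.*

A point of $I_i$ has the form $p^i=v^i+\theta_i(v^{i-1}-v^{i+1})$ with $0<\theta_i<1$. In the coordinates above,

$$p^1=(1,-\theta_1),\qquad p^2=(\theta_2,1),\qquad p^3=(-\theta_3,\theta_3). \tag{8}$$

**Lemma 7.** *Every point of a pinwheel satisfies*

$$\lambda_i\ge1\ \Longrightarrow\ 0<\lambda_{i-1}<1\qquad(i=1,2,3). \tag{9}$$

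*No pinwheel is contained in a unimodular cross set, and hence none is contained in a split set.*

*Proof.* Let $K$ be a pinwheel and choose $p^i\in K\cap I_i$. The set $K\cap\{\lambda_i=1\}$ is an interval without integer points, so it lies in $I_i$. Let $x\in K$ have $\lambda_i(x)>1$. The segments from $x$ to $p^{i+1}$ and to $p^{i-1}$ both cross the line $\lambda_i=1$, and do so within $I_i$. Since $\lambda_{i-1}(p^{i+1})<0$ and $\lambda_{i-1}(p^{i-1})=1$, we obtain (9).

We next claim that the closure of an open pinwheel $O$ contains no integer point other than $v^1,v^2,v^3$. An integer point $z$ of the closure has $\lambda_i(z)\ge1$ for some $i$. It is then a limit of points of $O$ with $\lambda_i>1$, so $\lambda_{i-1}(z)\in\{0,1\}$ by (9). If $\lambda_{i-1}(z)=1$, the same argument gives $\lambda_{i-2}(z)\ge0$, contradicting $\sum_i\lambda_i=1$. So $\lambda_{i-1}(z)=0$. If $\lambda_i(z)>1$, the open segment from $z$ to a point of $O\cap I_{i+1}$ contains points of $O$ that violate (9). Hence $z=v^i$, as claimed.

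Suppose $K$ lies in a unimodular cross set $S\cup S'$. Its complement consists of four closed translated cones, whose apexes are the four integer vertices of the parallelogram $S\cap S'$. For each cone, choose an affine function that is positive on $\operatorname{conv}\{p^1,p^2,p^3\}$, nonpositive on the cone, and zero at its apex. This function is also positive on $S\cap S'$. The set where all four functions are positive is an open pinwheel with four integer points in its closure. This contradicts the claim. ∎

Among the maximal lattice-free sets in the plane [14], all but the type 3 triangles are known to give unimodular cross cuts [10]. The next lemma is an algorithmic counterpart of this fact.

**Lemma 8.** *Given $P$ and a valid rational $\varphi$, one can find in polynomial time either a unimodular cross set containing $K=K(\varphi)$ or a frame for which $K$ is a pinwheel.*

*Proof.* Assume that $K\ne\emptyset$. The closure of $K$ is the projection of $P\cap\{\varphi\ge0\}$. By the flatness theorem, $K$ has finite width $\sup_K\pi\cdot x-\inf_K\pi\cdot x$ for some nonzero $\pi\in\mathbb Z^2$. By LP duality, minimizing the width subject to $\pi_1\ge1$, or to $\pi_2\ge1$, is a mixed-integer program with two integer variables. So we can find a direction of minimum width [17], and choose lattice coordinates in which it is $x_2$.

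All remaining steps need only linear programming and rounding. We write $A=-\inf_Kx_2$ and $B=\sup_Kx_2$ after the normalizations in each case. If $K$ meets no line $x_2\in\mathbb Z$, it lies in a split set and we are done.

*Case 1: $K$ meets exactly one, or at least three, of these lines.* Translate so that $K$ meets $(0,1)\times\{0\}$. In the second situation, arrange that it also meets $x_2=\pm1$.

The system "$(x,y)\in P$, $\varphi(x,y)>0$" is infeasible at $x=(0,0)$ and at $x=(1,0)$. For each of these points, a certificate of infeasibility gives an affine function of $x$ that vanishes there and is positive on $K$. We thus find $\mu,\mu'$ with

$$\mu x_2<x_1<1+\mu'x_2\quad\text{on }K.$$

If $K$ meets $x_2=\pm1$, then $|\mu-\mu'|<1$. After an integer shear, and possibly the reflection $x_2\mapsto-x_2$, one of the following holds.

(a) $\mu\le0\le\mu'$. Points of $K$ with $x_2\le0$ then have $0<x_1<1$. If $K$ met three lines, its width in $x_1$ would be at most $1+(\mu'-\mu)B<A+B$, contrary to minimality. So it meets one line, and $K\subseteq S(e_1,0)\cup S(e_2,0)$.

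(b) $0<\mu,\mu'<1$. Suppose first that $A,B\le1$. Then $\min\{0,x_2\}<x_1<1+\max\{0,x_2\}$ on $K$. Among such points with $|x_2|\le1$, only $(1,1)$ and $(0,-1)$ lie outside $S(e_1,0)\cup S(e_1-e_2,0)$. So this cross set contains $K$.

Otherwise $K$ meets three lines, $A,B\ge1$ and $A+B>2$. The widths in $x_1$ and $x_1-x_2$ are at most $1+\mu'B+\mu A$ and $1+(1-\mu')A+(1-\mu)B$. Since $|B-A|\le A+B-2$, these bounds add up to

$$2+A+B+(\mu'-\mu)(B-A)<2(A+B).$$

This contradicts minimality.

*Case 2: $K$ meets exactly two of the lines.* After a translation and a shear, $K$ contains points $(\xi',0)$ and $(\xi,1)$ with $0<\xi,\xi'<1$. The convex sets $K^-=K\cap\{x_1\le0\}$ and $K^+=K\cap\{x_1\ge1\}$ meet no line $x_2\in\mathbb Z$. So each lies in $S(e_2,j)$ for some $j\in\{-1,0,1\}$. If one $j$ serves for both, then $K\subseteq S(e_1,0)\cup S(e_2,j)$.

Otherwise both sets are nonempty. Using the reflections $x_i\mapsto1-x_i$, we may assume that $j=-1$ for $K^+$. Joining a point of $K^+$ to $(\xi,1)$ shows that

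$$x_1-1<(1-\xi)|x_2|\quad\text{on }K^+. \tag{10}$$

If $j=1$ for $K^-$, then similarly $-x_1<\xi'(x_2-1)$ on $K^-$. The width in $x_1$ is then at most $1+(1-\xi)A+\xi'(B-1)<A+B$, a contradiction. So $j=0$ for $K^-$.

Now $0<x_1+x_2<1$ on $K^+$ by (10), and $x_1+x_2<1$ on $K^-$. If also $x_1+x_2>0$ on $K^-$, then $K\subseteq S(e_1,0)\cup S(e_1+e_2,0)$. If not, $K^-$ meets the line $x_1+x_2=0$, since it also contains a point with $x_1=0$. Then $K$ is a pinwheel for the frame $(x_1,x_2,1-x_1-x_2)$. ∎

### 6.2 The quadrilateral closure

The following proposition is the connectedness argument described in the introduction.

**Proposition 9.** *Let $\varphi$ be valid, and let $K(\varphi)$ be a pinwheel for some frame. Suppose that $\varphi(z)>0$ and that $z\in\operatorname{conv}(P\setminus C)$ for the three cross sets $C$ of the frame. Then for every valid $\varphi'$ with $\varphi'(z)>0$, the set $K(\varphi')$ is a pinwheel for the same frame.*

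*Proof.* For $t\in[0,1]$, let $\varphi_t=(1-t)\varphi+t\varphi'$ and $K_t=K(\varphi_t)$. Each $\varphi_t$ is valid and positive at $z$. The inequality defining $K_t$ is strict, so each point of $K_t$ belongs to $K_{t'}$ for all $t'$ near $t$. Thus the set of $t$ for which $K_t$ is a pinwheel for the frame is relatively open in $[0,1]$.

If this set is not all of $[0,1]$, let $t>0$ be the least value outside it. Every point of $K_t$ lies in a pinwheel $K_{t'}$ with $t'<t$, and so satisfies (9). By cyclic symmetry, assume that $K_t$ misses $I_1$. By (9), it misses the whole line $\lambda_1=1$.

If $\lambda_1>1$ on $K_t$, then $K_t\subseteq S_3$. Otherwise $\lambda_1<1$ on $K_t$. Consider a point of $K_t$ with $\lambda_1\le0$. By (9), it has $\lambda_2<1$. It cannot have $\lambda_2\le0$, since then $\lambda_3\ge1$ and (9) would give $\lambda_2>0$. Hence $K_t\subseteq S_1\cup S_2$.

In both cases, $\varphi_t\le0$ is a cut from a cross set of the frame. This contradicts $\varphi_t(z)>0$. ∎

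**Theorem 6.** *Let $P$ be a rational polyhedron with two integer variables. If $P^I$ is defined by $k$ inequalities, then at most $3k$ unimodular cross sets generate $\mathrm{UC}(P)$. One can separate and optimize over $\mathrm{UC}(P)$ in polynomial time. In particular, this applies to the quadrilateral closure.*

*Proof.* For a valid rational $\varphi$, let $\mathcal C_\varphi$ consist of the cross set returned by Lemma 8, or of the three cross sets of the returned frame. We claim that

$$\varphi(z)>0\ \text{ and }\ z\in\bigcap_{C\in\mathcal C_\varphi}\operatorname{conv}(P\setminus C)\quad\Longrightarrow\quad z\in\mathrm{UC}(P). \tag{11}$$

Under these hypotheses, Lemma 8 must have returned a frame. By Proposition 9 and Lemma 7, no valid inequality violated by $z$ is a unimodular cross cut. This proves (11).

It follows that the families $\mathcal C_\varphi$, for the $k$ inequalities defining $P^I$, together generate $\mathrm{UC}(P)$. These inequalities can be taken to be rational and of polynomial size. Hence $\mathrm{UC}(P)$ is also defined by inequalities of polynomial size, and it suffices to solve the separation problem.

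Given $z$, first separate it from $P^I$. If $z\in P^I$, then $z\in\mathrm{UC}(P)$. Otherwise we obtain a valid $\varphi$ with $\varphi(z)>0$, and we test $z$ against the at most three hulls given by $\mathcal C_\varphi$. Either we find a violated cut, or $z\in\mathrm{UC}(P)$ by (11). ∎

Together with Theorem 3, this gives an effective form of the result of [11] on the quadrilateral closure.

**Corollary 10.** *For a rational two-row continuous group relaxation, a list of unimodular cross sets generating the quadrilateral closure can be computed in polynomial time.*

### 6.3 The cross closure of the two-row continuous group set

It remains to consider cross sets that are not unimodular. We first determine which of them can contain a pinwheel.

**Lemma 11.** *There is a finite list $\mathcal C_0$ of cross sets, independent of $\theta_1,\theta_2,\theta_3$, with the following property. Let $\Delta$ be the triangle with vertices (8), and let $S\cup S'$ be a cross set that contains $\Delta$ and is not in $\mathcal C_0$. Then one of $S,S'$ is $S_1$, $S_2$ or $S_3$. If it is $S_1$, the other is $S(\pi,0)$ with $0<\pi_1<\pi_2<1/\theta_3$.*

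*Proof.* The triangle lies in $[-1,1]^2$ and has area $\frac12(1+\theta_1\theta_2+\theta_2\theta_3+\theta_3\theta_1)>\frac12$. It therefore contains a disc of fixed radius. By Lemma 7, both split sets meet $\Delta$. If $\Delta$ has width less than $10$ with respect to both normal vectors, then the normals and offsets are bounded by an absolute constant. Let $\mathcal C_0$ consist of all cross sets obeying that bound.

Now suppose that the width of $\Delta$ with respect to the normal of $S'$ is at least $10$. Write $S=\{0<g<1\}$ with $g$ an integral affine function, and let $w=\max_\Delta g-\min_\Delta g$. Each triangle $p^i+\frac1{10}(\Delta-p^i)$ is too wide to lie in $S'$, so it meets $S$. Hence $-w/10<g(p^i)<1+w/10$ for all $i$. This gives $w<5/4$ and

$$-\tfrac18<g(p^i)<\tfrac98 . \tag{12}$$

Let $\nu_i=g(v^i)\in\mathbb Z$, so that $g(p^i)=\nu_i+\theta_i(\nu_{i-1}-\nu_{i+1})$. Up to a cyclic shift and the replacement of $g$ by $1-g$, there are two possibilities.

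- $\nu_3<\nu_1<\nu_2$. Then $g(p^1)<\nu_1$ and $g(p^2)>\nu_2$, so (12) forces $\nu_1=0$ and $\nu_2=1$. Also $g(p^3)=\nu_3+\theta_3<0$. No $p^i$ lies in $S$, so $\Delta\subseteq S'$, a contradiction.
- $\nu_2=\nu_3<\nu_1$. Then $g(p^1)=\nu_1$ and $g(p^3)<\nu_3$, so (12) forces $\nu=(1,0,0)$. That is, $S=S_1$.

Finally, let $S=S_1$ and $S'=\{0<g'<1\}$. The triangle meets the line $x_1=0$ in the interval

$$\frac{\theta_3(1-\theta_1)}{1+\theta_3}\le x_2\le\frac{\theta_3(1+\theta_2)}{\theta_2+\theta_3}.$$

For $t=\theta_3/(1+\theta_3)$, this interval contains $t$ and $2t$. So $(0,t)$ and $(0,2t)$ lie in $S'$, and the integer $g'(0,0)=2g'(0,t)-g'(0,2t)$ is $0$ or $1$. Replacing $g'$ by $1-g'$ if necessary, we have $S'=S(\pi,0)$. Then $0<\pi_2<1/(2t)<1/\theta_3$. The conditions $p^1,p^3\in S'$ give $0<\pi_1<\pi_2$. ∎

What remains is to search for a lattice point in a star-shaped planar set. We do this sector by sector, in the spirit of the treatment of homogeneous polynomials in [13].

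**Theorem 7.** *One can separate and optimize over the cross closure of a rational two-row continuous group relaxation in polynomial time.*

*Proof.* Given $s^*\in T$, run the separation algorithm of Theorem 6. We are done if it finds a cut or finds that $s^*\in T^I$. Otherwise we have a frame to which Proposition 9 applies, and we use its coordinates.

*Step 1: reduction to two integer parameters.* Suppose $s^*$ violates a cut $\psi\cdot s\ge1$, with $\psi\ge0$, from a cross set $C$. Then

$$K=\{f+Rs:\ s\ge0,\ \psi\cdot s<1\}$$

is a pinwheel contained in $C$. It is the convex hull of the connected set $\bigcup_j\{f+tr_j: t\ge0,\ t\psi_j<1\}$, which must therefore meet each line $\lambda_i=1$. So we can choose each $p^i\in K\cap I_i$ to be either $f$ or a point where some ray $f+\mathbb R_+r_j$ crosses that line.

We can thus compute an integer $N$ of polynomial size, independent of $\psi$, such that $\theta_i\ge1/N$ for all $i$. By Lemma 11, either $C\in\mathcal C_0$ or, after a cyclic shift of the frame,

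$$C=S_1\cup S(\pi,0),\qquad 0<\pi_1<\pi_2\le N. \tag{13}$$

We test the members of $\mathcal C_0$ by linear programming. We then search the family (13) for each of the three shifts.

*Step 2: a semialgebraic description.* For real $\pi$ with $0<\pi_1<\pi_2$, let $Q_1,\dots,Q_4$ be the translated cones forming the complement of $S_1\cup\{0<\pi\cdot x<1\}$. Call $\pi$ *good* if there are $n^1,\dots,n^4\in\mathbb R^2$ such that

$$n^i\cdot(x-f)\ge1\ \text{ on }Q_i\ \ (i\le4),\qquad \sum_j s^*_j\max\{0,\,n^1\cdot r_j,\dots,n^4\cdot r_j\}<1 .$$

By Farkas' lemma, an integer $\pi$ is good exactly when its cross set cuts off $s^*$.

The last sum is linear on each cell of an arrangement of $O(l)$ hyperplanes in $\mathbb R^8$. Goodness is therefore expressed by a first-order formula of polynomial size, with bounded degree and a fixed number of variables. For such formulas, quantifier elimination and cylindrical algebraic decomposition take polynomial time [5].

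For $0<\tau<1$, let $\Omega_\tau=\{q>0:(\tau q,q)\text{ is good}\}$. Scaling $\pi$ down shrinks the cones $Q_i$, so $\Omega_\tau$ is an initial interval of $(0,\infty)$, possibly empty. Take a cylindrical decomposition of $\{(\tau,q):q\in\Omega_\tau\}$, and subdivide it so that each of its sections is monotone. This partitions $(0,1)$ into polynomially many intervals and points $J$, on each of which $\Omega_\tau$ is monotone in $\tau$ under inclusion.

*Step 3: searching one interval.* Let

$$\Sigma=\{\pi\in\mathbb Z^2:\ 1\le\pi_2\le N,\ \pi_1/\pi_2\in J\}.$$

We claim that if $\Sigma$ has a good point, then it has one on the boundary of $\operatorname{conv}\Sigma$.

Suppose that $\Omega_\tau$ is nondecreasing on $J$; the other case is symmetric. Choose a good $\pi\in\Sigma$ with $\pi_1/\pi_2$ as large as possible. We may take $\pi$ to be primitive. Choose $\pi'\in\mathbb Z^2$ with $1\le\pi'_2\le\pi_2$ and $\pi'_1\pi_2-\pi'_2\pi_1=1$, so that $\pi'_1/\pi'_2>\pi_1/\pi_2$. If $\pi'_1/\pi'_2$ were in $J$, then $\pi'$ would be good, contrary to the choice of $\pi$. So this ratio lies to the right of $J$. Hence $\pi'_1\zeta_2-\pi'_2\zeta_1\ge1$ for all $\zeta\in\Sigma$, with equality at $\pi$. This proves the claim.

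Using continued fractions, compute the smallest and largest fractions in $J$ with denominator at most $N$, if there are any. Then $\Sigma$ is the set of integer points of an explicit rational trapezoid, and $\operatorname{conv}\Sigma$ can be computed in polynomial time [16]. The integer points on each of its edges form an arithmetic progression. Along such a progression, goodness is a semialgebraic condition in one variable. Isolating the real roots of its polynomials finds a good integer point if there is one. This completes the separation algorithm.

Finally, every point of $T\setminus T^I$ violates a valid inequality whose size is polynomial in that of $T$ alone. Applying Step 1 to the frames of these inequalities shows that cross sets of polynomial size generate $\mathrm{CC}(T)$. So $\mathrm{CC}(T)$ is defined by inequalities of polynomial size, and optimization follows from separation. ∎
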